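\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ep}{\hfill $\Box$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Relative arbitrage problem on thin domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Hausdorff measure, isoperimetric inequality, mean curvature flow, relative arbitrage, stochastic optimal control, viscosity solutions}
\subjclass[2020]{91G10, 93E20, 49L25, 53E10, 28A75}

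\begin{abstract}
We ask how small a compact set $K\subset\rr^n$ can be if a continuous martingale, whose instantaneous covariation matrix has $m<n$ eigenvalues bounded below by $1$ and all eigenvalues bounded above by $L$, stays in $K$ up to a deterministic time $T>0$. We prove that $\HH^{m+1}(K)\,\rho(K)^{m-1}\ge \HH^m(S^m)\,(mT/2)^m$, where $\rho$ is a normalized mean width. No convexity or regularity of $K$ is assumed, and for all $m$ and $n$ the constant is the best one that does not depend on $L$. Consequently, markets obeying these eigenvalue bounds admit relative arbitrage over arbitrarily short time horizons if their weights are confined to a compact $\HH^{m+1}$-null set. For $m=1$, the inequality reads $T\le\HH^2(K)/\pi$. For $m\ge2$ and $L\ge m+1$, we show that there is no such bound by the measure alone: sets of arbitrarily small measure allow $T=1$.
\end{abstract}

\maketitle

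\section{Introduction} \label{sec1}

Stochastic portfolio theory, initiated by Fernholz in \cite{Fer02}, seeks conditions on observable features of a market under which the market can be outperformed. Let the vector $\mu$ of market weights of $d$ assets be a continuous semimartingale in the probability simplex, with $\mu(0)$ deterministic. A predictable $\mu$-integrable process $\theta$ is self-financing if $V^\theta:=\theta^\top\mu$ satisfies $\dd V^\theta=\theta^\top\dd\mu$. Such a process is a \textit{relative arbitrage} over $[0,T]$ if $V^\theta\ge0$ and $V^\theta(T)\ge V^\theta(0)$ almost surely, the last inequality being strict with positive probability.

\medskip

Fernholz, Karatzas and Ruf have shown in \cite{FKR18} that a lower bound on the total volatility of $\mu$ yields relative arbitrage over long time horizons, but in general not over short ones. For the latter they give sufficient conditions, such as a strict non-degeneracy of the covariation matrix. Larsson and Ruf have then expressed the critical time horizon through a control problem for martingale exit times, and have linked that problem to the minimum curvature flow (see \cite{LR21}, \cite{LR22}). More recently, Lai, Shkolnikov and Soner \cite{LSS25} have replaced the bound on the total volatility by a bound on an ordered eigenvalue of the covariation matrix. We work in their setting.

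\medskip

Fix $n\ge2$, $k\in\{1,\ldots,n-1\}$ and $L\ge1$, and put
\[
m:=n-k.
\]
We write $\lambda_{(1)}\ge\cdots\ge\lambda_{(n)}$ for the eigenvalues of a symmetric matrix. Let $\mathcal P_x$ consist of the laws of continuous martingales $X$ in $\rr^n$ started at $x$ for which $\dd\langle X\rangle(t)=a(t)\,\dd t$ with
\begin{equation}\label{constraint}
\lambda_{(1)}(a(t))\le L\qquad\text{and}\qquad \sum_{i=n-\ell+1}^n\lambda_{(i)}(a(t))\ge \ell-k,\quad \ell=k+1,\ldots,n.
\end{equation}
The second requirement is the convexification of $\lambda_{(m)}(a(t))\ge1$. For a nonempty compact $K\subset\rr^n$, the value function is
\begin{equation}\label{value}
v(x):=\sup_{\mathrm P\in\mathcal P_x}\mathrm P\text{-}\mathrm{ess}\inf\tau_K,\qquad \tau_K:=\inf\{t\ge0:\,X(t)\notin K\}.
\end{equation}
By \cite[Theorem 1.1]{LSS25}, $v$ is an upper semicontinuous viscosity solution, on $K$ with zero boundary condition, of
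\begin{equation}\label{pde}
\inf\Big\{-\frac12\tr(a\nabla^2v):\ a\succeq0,\ a\nabla v=0,\ \lambda_{(m)}(a)\ge1,\ \lambda_{(1)}(a)\le L\Big\}=1,
\end{equation}
an equation closely related to the co-dimension $k$ mean curvature flow of \cite{AS96}.

\medskip

Although this theorem covers all compact sets, the size of $v$ is determined in \cite{LSS25} only for balls, and its positivity only for convex sets. A ball of radius $R$ and dimension at least $m+1$ has $\max v=R^2/m$ (see \cite[Example 3.1]{LSS25} and its proof), and a convex $K$ has $v\equiv0$ exactly when $\dim K\le m$ (see \cite[Lemma 5.3]{LSS25}). The case $m=1$ of these statements goes back to \cite[Example 1.8, Theorem 1.5]{LR22}. A non-convex set of dimension below $m+1$ offers the martingale much more: it can move along saddle surfaces, switch between them, and do so on infinitely many scales. Our main result shows that the threshold $m+1$ nevertheless persists, and quantifies it. We denote Hausdorff measures by $\HH^s$, put $\sigma_m:=\HH^m(S^m)$ for the unit sphere $S^m\subset\rr^{m+1}$, and let
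\begin{equation}\label{rho}
\rho(K):=\frac{\EE\big[\max_{x\in K}g^\top x\big]}{\EE\big[|(g_1,\ldots,g_{m+1})|\big]},
\end{equation}
where $g$ is a standard Gaussian vector in $\rr^n$. Thus, $\rho(K)$ is the radius of the $(m+1)$-dimensional ball with the same mean width as $K$.

\begin{thm}\label{thm: main}
Let $n\ge2$, $m\in\{1,\ldots,n-1\}$, $L\ge1$, and let $K\subset\rr^n$ be compact. If the value function $v$ of \eqref{value} has $T:=\max_Kv>0$, then
\begin{equation}\label{main ineq}
\HH^{m+1}(K)\,\rho(K)^{m-1}\ \ge\ \sigma_m\Big(\frac{mT}{2}\Big)^m.
\end{equation}
The same holds with $v$ replaced by any upper semicontinuous viscosity subsolution of \eqref{pde} on $K$ with zero boundary condition. In particular, $v\equiv0$ whenever $\HH^{m+1}(K)=0$.
\end{thm}

For $m=1$, the inequality becomes $\max_K v\le\HH^2(K)/\pi$, with equality for flat discs. For $m\ge2$, balls do not give equality, and one might hope to improve \eqref{main ineq} to an inequality of Faber-Krahn type, without $\rho(K)$ and with balls as optimizers. Our second theorem sets the limits of such improvements. We identify $\rr^{m+1}$ with a subspace of $\rr^n$.

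\begin{thm}\label{thm: sharp}
Let $2\le m\le n-1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item There are an $L>1$ and a compact $K\subset\rr^{m+1}$ with $v(0)>0$ and
\[
\HH^{m+1}(K)\,\rho(K)^{m-1}\le(1+\varepsilon)\,\sigma_m\big(mv(0)/2\big)^m.
\]
\item For every $L\ge m+1$, there is a compact $K\subset\rr^{m+1}$ with $\HH^{m+1}(K)\le\varepsilon$ and $v(0)\ge1$.
\item For every $L>1$, there is a compact $K\subset\rr^{m+1}$ for which $v(0)$ exceeds the maximum of the value function of the ball in $\rr^{m+1}$ with the same measure.
\item For every $L>1$ and $\delta\in(0,1)$, there is a compact subset $K$ of the closed unit ball in $\rr^{m+1}$, filling at most a fraction $\delta$ of its volume, with
\begin{equation}\label{q}
v(0)\ge\frac{1-\varepsilon}{m}\,\delta^{1/q},\qquad\text{where}\quad q:=\frac{mL}{L+m-1}.
\end{equation}
\end{enumerate}
\end{thm}

In the language of stochastic portfolio theory, Theorem \ref{thm: main} takes the following form.

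\begin{cor}\label{cor: arb}
Let $1\le m\le d-2$ and $L\ge1$. Suppose that, almost surely on $[0,T]$, the market weights $\mu$ lie in a compact subset $K$ of the simplex and $\dd\langle\mu\rangle(t)=a(t)\,\dd t$ with $\lambda_{(m)}(a(t))\ge1$, $\lambda_{(1)}(a(t))\le L$. Then, there is a relative arbitrage over $[0,T]$ provided that
\begin{equation}\label{horizon}
T>\frac2m\bigg(\frac{\HH^{m+1}(K)}{\sigma_m}\bigg)^{\frac1m}\bigg(\frac{2\log d}{m}\bigg)^{\frac{m-1}{2m}}.
\end{equation}
\end{cor}

\begin{rmk}
\begin{enumerate}[(a)]
\item By Theorem \ref{thm: sharp}(a), the constant in \eqref{main ineq} is optimal among those valid for all $L$, in every dimension and co-dimension. Since $q\uparrow m$ as $L\uparrow\infty$, part (d) shows the same for the exponent of $T$. When $m\ge2$, we do not determine the optimal inequality for a fixed $L$. In particular, we leave open whether $m+1$ is the smallest $L$ for which (b) holds. \vskip 4pt
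\item The laws with $\tr\,a\equiv1$ studied in \cite{LR21}, \cite{LR22} satisfy \eqref{constraint} with $m=L=1$. Hence, their value function is bounded by $\HH^2(K)/\pi$ for every compact $K$ in any dimension. For the simplex of three assets, this bound is the exact time horizon $\sqrt3/(2\pi)$ found in \cite{LR21}. \vskip 4pt
\item The extinction time of a mean curvature flow can be bounded by the area of the initial surface, see \cite{ES92}, \cite{Her17} and, for the sharp constant in co-dimension one, \cite{CDPY26}. These estimates rest on the variational structure of the flow, which is not available for subsolutions of \eqref{pde}. Also, the relevant quantity for us is the measure of the set that is swept out. \vskip 4pt
\item The closest precursor of Theorem \ref{thm: main} is Almgren's lower bound on the area of a closed $m$-dimensional surface with bounded mean curvature (see \cite{Alm86}), which Santilli has extended to sets with bounded mean curvature in the viscosity sense (see \cite[Theorem 1.5]{San20}). We adopt their use of supporting hyperplanes, and Lemma \ref{lem: cones} below is modeled on \cite[Theorems 3.3, 3.8]{San20}. Gaussian weights keep the constants independent of the co-dimension, as in \cite{Bre22}. In our problem the level sets obey no curvature bound and may jump. The additional dimension and the sharp constant come from Proposition \ref{prop: speed} and Lemmas \ref{lem: volume}, \ref{lem: gauss}. \vskip 4pt
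\item The surfaces behind Theorem \ref{thm: sharp} are assembled like the coated spheres of Hashin \cite{Has62}. Their radial profile and the exponent $q$ are those of Pucci's examples for linear elliptic equations (see \cite{Puc66}, and \cite{CTW26}, \cite{HW26} for the recent resolution of his conjecture, which we do not use).
\end{enumerate}
\end{rmk}

The paper proceeds as follows. Section \ref{sec2} turns the subsolution property into a differential inequality for the support functions of the superlevel sets. Section \ref{sec3} contains the proofs of Theorem \ref{thm: main} and Corollary \ref{cor: arb}. The domains of Theorem \ref{thm: sharp} are constructed in Section \ref{sec4}, which can be read independently.

\section{Properties of the support function} \label{sec2}

The goal of this section is Proposition \ref{prop: speed}. We first isolate the only property of $v$ that enters the proof of Theorem \ref{thm: main}. It does not involve $L$.

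\begin{defn}\label{def: sub}
A bounded upper semicontinuous $u\!:K\to\rr$ is a \textit{subsolution} if the following holds. Whenever $x\in K$, $u(x)>0$, and $\varphi$ is $C^2$ near $x$ with $\varphi(x)=u(x)$ and $\varphi\ge u$ on a neighborhood of $x$ in $K$, there is an $a\succeq0$ with
\begin{equation}\label{sub}
\lambda_{(m)}(a)\ge1,\qquad a\nabla\varphi(x)=0,\qquad -\frac12\tr\big(a\nabla^2\varphi(x)\big)\le1.
\end{equation}
\end{defn}

Every upper semicontinuous viscosity subsolution of \eqref{pde} with zero boundary condition, in the sense of \cite[Definition 3.1(a)]{LSS25}, has this property. Indeed, interpolating between $\varphi$ and the constant $\sup u$ with a cutoff function produces a global test function, and the compactness of the set of matrices in \eqref{pde} then provides $a$. In particular, $v$ is a subsolution.

\medskip

Throughout Sections \ref{sec2} and \ref{sec3}, we fix a subsolution $u$ with $T:=\max_Ku>0$. We let $w:=T-u$ and, for $t\ge0$ and $p\in\rr^n$,
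\[
K_t:=\{x\in K:\,w(x)\le t\},\qquad C_t:=\mathrm{conv}\,K_t,\qquad h(t,p):=\max_{x\in K_t}p^\top x.
\]
The sets $K_t$ are nonempty and compact, and $h$ is convex in $p$ and non-decreasing in $t$. The next lemma is Krylov's parabolic version of Alexandrov's Theorem (see \cite[Appendix 2]{Kry87}). We include a proof, since $h$ may jump in $t$.

\begin{lemma}\label{lem: taylor}
For almost every $(t,p)\in(0,T)\times\rr^n$, there are $\psi=\psi(t,p)\ge0$, $\xi=\xi(t,p)\in\rr^n$ and $A=A(t,p)\succeq0$ such that, as $(s,y)\to0$,
\begin{equation}\label{taylor}
h(t+s,p+y)=h(t,p)+\psi s+\xi^\top y+\frac12y^\top Ay+o(|s|+|y|^2).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} By Alexandrov's and Fubini's Theorems, \eqref{taylor} with $s=0$ holds at almost every $(t,p)$. The distributional derivative $\partial_th$ is a nonnegative Radon measure. Let $\psi$ be the density of its absolutely continuous part. By Lebesgue's Differentiation Theorem for parabolic cylinders, at almost every $(t,p)$ the total variation of $\partial_th-\psi(t,p)\,\mathrm{Leb}$ on $[t-r^2,t+r^2]\times\overline{B_r(p)}$ is $o(r^{n+2})$. At a point with both properties, the functions
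\[
h_r(s,y):=r^{-2}\big(h(t+r^2s,p+ry)-h(t,p)-r\xi^\top y\big)
\]
tend to $\psi s+\frac12y^\top Ay$ in $L^1_{\mathrm{loc}}(\dd y)$ as $r\downarrow0$, for each $s$. Convexity makes the convergence locally uniform in $y$. Monotonicity in $s$ and the continuity of the limit make it locally uniform in $(s,y)$, which is \eqref{taylor}. \ep

\medskip

For a smooth convex body, the nonzero eigenvalues of $A$ at a unit vector $p$ are the radii of curvature. The next proposition thus says that $C_t$ grows at least as fast as half the sum of its $m$ smallest principal curvatures.

\begin{prop}\label{prop: speed}
Let \eqref{taylor} hold at $(t,p)\in(0,T)\times\rr^n$. Then, $\xi$ is the only maximizer of $x\mapsto p^\top x$ over $C_t$, and $\xi\in K$, $w(\xi)=t$, $Ap=0$. Moreover, $A$ has rank at least $m$, and
\begin{equation}\label{speed}
\psi\ge\frac12\sum_{i=1}^m\frac1{\lambda_{(i)}(A)}>0.
\end{equation}
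\end{prop}

\noindent\textbf{Proof.} The maximizers over $C_t$ form the subdifferential of $h(t,\cdot)$ at $p$, which is $\{\xi\}$. Since the maximum is attained in $K_t$, we have $\xi\in K_t$. The homogeneity of $h(t,\cdot)$ gives $Ap=0$.

\medskip

Fix $\varepsilon>0$ and let $\beta:=\psi+\varepsilon$, $B:=(A+\varepsilon I)^{-1}$, and
\[
\phi(x):=p^\top(x-\xi)+\frac12(x-\xi)^\top B(x-\xi).
\]
Given $x\in K$, put $s:=(w(x)-t)^+$ and $y:=B(x-\xi)$. As $x\in K_{t+s}$, it holds $(p+y)^\top x\le h(t+s,p+y)$. Inserting \eqref{taylor} and $y^\top Ay=y^\top(x-\xi)-\varepsilon|y|^2$, we obtain $\phi(x)\le\psi s-\frac\varepsilon2|y|^2+o(s+|y|^2)$. Hence, there is a $\delta>0$ with
\begin{equation}\label{strict}
\phi(x)-\beta\,(w(x)-t)^+\le-\frac\varepsilon4|B(x-\xi)|^2,\qquad x\in K\cap\overline{B_\delta(\xi)}.
\end{equation}
Indeed, the expansion covers all $s$ below some $s_0>0$, and for $s\ge s_0$ it suffices to decrease $\delta$. Both sides of \eqref{strict} vanish at $\xi$.

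\medskip

Consider $f_j(r):=\frac\beta j\log(1+e^{j(r-t)})$, $j\ge1$. These are smooth bijections from $\rr$ onto $(0,\infty)$ with $0<f_j'<\beta$ and $0\le f_j(r)-\beta(r-t)^+\le\beta/j$. Let the upper semicontinuous function $\phi-f_j\circ w$ attain its maximum $c_j$ over $K\cap\overline{B_\delta(\xi)}$ at $x_j$. By \eqref{strict}, $c_j\to0$ and $x_j\to\xi$. Further, $\beta(w(x_j)-t)^+\le f_j(w(x_j))=\phi(x_j)-c_j\to0$. Since $t<T$, it follows that $u(x_j)>0$ for large $j$. For such $j$, the function
\[
\varphi:=T-f_j^{-1}(\phi-c_j)
\]
is smooth near $x_j$ and touches $u$ from above at $x_j$. Let $a$ be as in \eqref{sub}. Then, $a\nabla\phi(x_j)=0$, so that the term with $(f_j^{-1})''$ does not contribute to $\tr(a\nabla^2\varphi(x_j))$, and $\frac12\tr(aB)\le f_j'(w(x_j))<\beta$. The matrix $a$ dominates an orthogonal projection of rank $m$. Therefore, $\tr(aB)$ is at least the sum of the $m$ smallest eigenvalues of $B$, and
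\[
\frac12\sum_{i=1}^m\frac1{\lambda_{(i)}(A)+\varepsilon}\le\psi+\varepsilon.
\]
Letting $\varepsilon\downarrow0$ yields the claim on the rank and \eqref{speed}. Finally, $\psi>0$ implies $h(s,p)<h(t,p)=p^\top\xi$ for all $s<t$. Thus, $\xi\notin K_s$ for $s<t$, that is, $w(\xi)=t$. \ep

\section{Lower bound on the size of the domain} \label{sec3}

In this section, we prove Theorem \ref{thm: main} by estimating the measure of the set of exposed points $\xi(t,p)$. We may assume that $\HH^{m+1}(K)<\infty$. Besides the area and coarea formulas, we use two facts about a Lipschitz map $\Phi$ on a Borel subset $E$ of $\rr^n$ (see \cite[2.10.11, 2.10.25]{Fed69}). If $\Phi$ takes values in $\rr^\ell$, then
\begin{equation}\label{multiplicity}
\int_{\rr^\ell}\#\big(E\cap\Phi^{-1}(y)\big)\,\dd y\le\mathrm{Lip}(\Phi)^\ell\,\HH^\ell(E).
\end{equation}
If $\Phi$ is real-valued and $\HH^{m+1}(E)<\infty$, then almost all level sets of $\Phi$ have finite $\HH^m$-measure (Eilenberg's inequality).

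\medskip

Fix $\eta\in(0,1)$, and write $P(t,p)$ for the orthogonal projection onto the range of $A(t,p)$. Although $w$ need not be continuous, it is Lipschitz on suitable sets of exposed points.

\begin{lemma}\label{lem: pieces}
There are compact sets $Z_1,Z_2,\ldots$ covering almost all of $(0,T)\times\rr^n$, constants $c_i>0$, and orthogonal projections $P_i$ with the following properties.
\begin{enumerate}[(a)]
\item On $Z_i$, the expansion \eqref{taylor} holds, $\xi$ is continuous, $\|P(t,p)-P_i\|\le\eta$ in the operator norm, and $\psi(t,p)\le(1+\eta)c_i|p|$.
\item The map $\Phi_i(x):=(P_ix,\,c_iw(x))$ is $(1+\eta)$-Lipschitz on the compact set $E_i:=\xi(Z_i)\subset K$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Let \eqref{taylor} hold at $(t,p)$. Since $\psi>0$, we have $p\neq0$, and there are positive rationals $c$, $\delta$ with $c|p|<\psi\le(1+\eta)c|p|$ and
\begin{equation}\label{backward}
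h(s,p)\le h(t,p)-c|p|(t-s),\qquad t-\delta\le s\le t.
\end{equation}
We split the points $(t,p)$ into countably many measurable sets, on each of which $c$ and $\delta$ are constant, $t$ varies by at most $\delta$, and $p/|p|$ and $P(t,p)$ vary by at most $\eta$. By Lusin's Theorem, each of these sets is, up to a null set, a countable union of compact sets on which $\xi$ is continuous. These are the $Z_i$. Let $c_i$, $e_i$, $P_i$ be the values of $c$, $p/|p|$, $P(t,p)$ at one point of $Z_i$. Then, (a) holds and $P_ie_i=0$.

\medskip

Let $(t,p),(s,p')\in Z_i$ with $s\le t$, and put $x:=\xi(t,p)$, $x':=\xi(s,p')$, $z:=x-x'$. By Proposition \ref{prop: speed}, $w(x)=t$, $w(x')=s$, $p^\top x=h(t,p)$ and $p^\top x'\le h(s,p)$. So, \eqref{backward} gives
\[
c_i(t-s)\le p^\top z/|p|\le|e_i^\top z|+\eta|z|.
\]
Together with $|P_iz|^2+|e_i^\top z|^2\le|z|^2$, this proves (b). \ep

\medskip

We define
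\[
Z^t:=\Big\{p:\,(t,p)\in\bigcup_iZ_i\Big\},\qquad \Gamma_t:=\xi(t,Z^t)=\bigcup_iE_i\cap\{w=t\},\qquad V:=\sup_i\,c_i\mathbf 1_{E_i},
\]
and call $t\in(0,T)$ \textit{regular} if $Z^t$ has full measure in $\rr^n$ and $\HH^m$ is $\sigma$-finite on $\Gamma_t$. By Lemma \ref{lem: pieces} and Eilenberg's inequality, almost every $t$ is regular.

\subsection{Normal cones at a regular time}

Fix a regular $t$. For $x\in C_t$, let $N(x):=\{p:\,p^\top x=h(t,p)\}$ be the normal cone of $C_t$ at $x$. We rely on Alberti's theorem \cite{Alb94}: the set where the subdifferential of a convex function on $\rr^n$ has dimension at least $k$ is covered, up to an $\HH^{n-k}$-null set, by countably many $(n-k)$-dimensional submanifolds of class $C^2$. Applied to $\mathrm{dist}(\cdot,C_t)$, it provides such a cover of the $F_\sigma$-set $\{x\in C_t:\,\dim N(x)\ge k\}$.

\begin{lemma}\label{lem: cones}
There is a Borel set $\Sigma_t\subset\Gamma_t$, contained in countably many $m$-dimensional $C^2$ submanifolds, with the following properties.
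\begin{enumerate}[(a)]
\item For $x\in\Sigma_t$, it holds $\dim N(x)=k$. The tangent space of $\Sigma_t$ at $x$ is $N(x)^\perp$, and it equals the range of $A(t,p)$ for every $p\in Z^t$ with $\xi(t,p)=x$.
\item There are continuous, concave, positively $1$-homogeneous functions $j_x\!:N(x)\to[0,\infty)$, jointly measurable in $(x,p)$, such that for all Borel $\phi\ge0$,
\begin{equation}\label{disint}
\int_{\rr^n}\phi(p)\,\dd p=\int_{\Sigma_t}\int_{N(x)}\phi(p)\,j_x(p)^m\,\dd\HH^k(p)\,\dd\HH^m(x).
\end{equation}
\item For $\HH^m$-a.e.\ $x\in\Sigma_t$ and $\HH^k$-a.e.\ $p\in N(x)$ with $j_x(p)>0$,
\begin{equation}\label{j bound}
\frac m2\,j_x(p)\le\psi(t,p)\le(1+\eta)\,V(x)\,|p|.
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} We suppress $t$ in $\xi$, $A$ and $\psi$. Let $\Gamma':=\{x\in\Gamma_t:\,\dim N(x)\ge k\}$. Upon removing an $\HH^m$-null set from $\Gamma'$, we obtain a countable disjoint union $\Sigma_t$ of Borel sets $\Sigma^\ell$, where $\Sigma^\ell$ lies in an $m$-dimensional $C^2$ submanifold $M^\ell$ and has density one in $M^\ell$ at each of its points. By the tangent space at $x\in\Sigma^\ell$ we mean $T_xM^\ell$. For $p\in N(x)$, the function $y\mapsto p^\top y$ on $M^\ell$ attains its maximum over $\Sigma^\ell$ at the density point $x$. Hence, its gradient at $x$ vanishes and its Hessian is negative semidefinite. With $\II_x$ denoting the vector-valued second fundamental form of $M^\ell$, this means
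\[
N(x)\perp T_xM^\ell\qquad\text{and}\qquad Q_x(p):=-p^\top\II_x\succeq0,\quad p\in N(x).
\]
In particular, $\dim N(x)=k$. If $p\in Z^t$ and $\xi(p)=x$, then $h(t,\cdot)$ is linear on $p+N(x)\subset N(x)$, so that $N(x)\subset\ker A(p)$. As $A(p)$ has rank at least $m$, (a) follows.

\medskip

Next, we show that $Y:=\{p\in Z^t:\,\xi(p)\notin\Sigma_t\}$ is a null set. By \eqref{taylor} and convexity, $\xi(p')=\xi(p)+A(p)(p'-p)+o(|p'-p|)$ as $p'\to p$ in $Z^t$. Thus, $Z^t$ is a countable union of Borel sets on which $\xi$ is Lipschitz, and the coarea formula applies to $\pi\circ\xi$ for every coordinate projection $\pi\!:\rr^n\to\rr^m$. By \eqref{multiplicity}, for almost every $y\in\rr^m$ the set $\pi^{-1}(y)\cap\Gamma_t$ is countable and does not meet $\Gamma'\backslash\Sigma_t$. For such $y$, the set $Y\cap(\pi\circ\xi)^{-1}(y)$ lies in countably many cones of dimension less than $k$, so it is $\HH^k$-null. By the coarea formula, $\pi A(p)$ has rank less than $m$ for almost every $p\in Y$. Since $\pi$ was arbitrary and $A(p)$ has rank at least $m$, the set $Y$ is null.

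\medskip

Consequently, almost every $p\in\rr^n$ lies in $N(x)$ for exactly one $x\in C_t$, and this $x=\xi(p)$ belongs to $\Sigma_t$. The map $(x,p)\mapsto p$ on the normal bundle of $M^\ell$ is $C^1$, and its Jacobian with respect to $\dd\HH^k(p)\,\dd\HH^m(x)$ is $|\det Q_x(p)|$. The area formula therefore gives \eqref{disint} with $j_x(p):=(\det Q_x(p))^{1/m}$. This function is concave on $N(x)$ by Minkowski's determinant inequality, and (b) is proved.

\medskip

By \eqref{disint}, $Q_{\xi(p)}(p)$ is invertible for almost every $p$. Near a point of the normal bundle at which $Q_x(p)$ is invertible, the map $(x,p)\mapsto p$ has a $C^1$ inverse $p\mapsto(\chi(p),p)$, and countably many such inverses suffice to cover all these points. Differentiating the relation $p\perp T_{\chi(p)}M^\ell$ shows that $\nabla\chi(p)$ equals $Q_{\chi(p)}(p)^{-1}$ on the tangent space and vanishes on the normal space. Moreover, $A=\nabla\chi$ almost everywhere on $\{\xi=\chi\}$. Hence, \eqref{speed} and the inequality of arithmetic and geometric means yield
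\[
\psi(p)\ge\frac12\tr\,Q_{\xi(p)}(p)\ge\frac m2\,j_{\xi(p)}(p)\qquad\text{for a.e. }p.
\]
Lemma \ref{lem: pieces}(a) gives $\psi(p)\le(1+\eta)V(\xi(p))|p|$ on $Z^t$. To obtain (c), we apply \eqref{disint} to the indicator function of the exceptional null set. \ep

\subsection{Two inequalities}

The function $V$ plays the role of the normal velocity of $\Sigma_t$. Accordingly, its integral is controlled by the measure of $K$. We write $\int^*$ for the upper integral.

\begin{lemma}\label{lem: volume}
It holds
\[
\int_{(0,T)}^*\int_{\Sigma_t}V\,\dd\HH^m\,\dd t\le\frac{(1+\eta)^{m+1}}{(1-\eta)^m}\,\HH^{m+1}(K).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $E\subset E_i$ be a Borel set. We claim that
\begin{equation}\label{one piece}
(1-\eta)^m\int_{(0,T)}^*c_i\,\HH^m(E\cap\Sigma_t)\,\dd t\le(1+\eta)^{m+1}\,\HH^{m+1}(E).
\end{equation}
Any $x\in E\cap\Sigma_t$ is of the form $\xi(t,p)$ with $(t,p)\in Z_i$. By Lemmas \ref{lem: pieces}(a) and \ref{lem: cones}(a), the projection onto the tangent space of $\Sigma_t$ at $x$ is within $\eta<1$ of $P_i$. So, unless the left-hand side of \eqref{one piece} vanishes, $P_i$ has rank $m$, and its Jacobian on $E\cap\Sigma_t$ is at least $(1-\eta)^m$. Identifying the range of $P_i$ with $\rr^m$, we get from the area formula that
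\[
(1-\eta)^m\,\HH^m(E\cap\Sigma_t)\le\int_{\rr^m}\#\big(E\cap\Phi_i^{-1}(y,c_it)\big)\,\dd y.
\]
We integrate against $c_i\,\dd t$ and use \eqref{multiplicity} with Lemma \ref{lem: pieces}(b) to arrive at \eqref{one piece}.

\medskip

For $\ell\ge1$, partition $E_1\cup\cdots\cup E_\ell$ into Borel sets $E_i'\subset E_i$ on which $V_\ell:=\max_{i\le\ell}c_i\mathbf 1_{E_i}$ equals $c_i$. Summing \eqref{one piece} over the $E_i'$ gives the lemma with $V_\ell$ in place of $V$. The Monotone Convergence Theorem, which is valid for upper integrals, finishes the proof. \ep

\medskip

The second inequality is where the concavity of $j_x$ matters. For $r>0$, let $\gamma_r:=(2\pi)^{-1/2}\int_0^\infty s^re^{-s^2/2}\,\dd s$. Polar coordinates in $\rr^{m+1}$ show that
\begin{equation}\label{gamma}
(2\pi)^{-m/2}\gamma_m=1/\sigma_m\qquad\text{and}\qquad\EE\big[|(g_1,\ldots,g_{m+1})|\big]=\gamma_{m+1}/\gamma_m.
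\end{equation}

\begin{lemma}\label{lem: gauss}
Let $j\ge0$ be continuous, concave and positively $1$-homogeneous on a closed convex cone $N\subset\rr^k$, and zero outside of $N$. Let $b:=\max_{|p|=1}j(p)$ and $I_r:=\EE[j(g)^r]/\gamma_r$, with $g$ standard Gaussian in $\rr^k$. Then,
\[
I_m\le b^{1/m}\,I_{m+1}^{(m-1)/m}.
\]
\end{lemma}

\noindent\textbf{Proof.} We may assume that $b=j(e)>0$ for a unit vector $e\in N$. Note that $j$ is superadditive on $N$. For $p\in N$ and $\varepsilon>0$, we thus have $b+\varepsilon j(p)\le j(e+\varepsilon p)\le b|e+\varepsilon p|$, and $\varepsilon\downarrow0$ gives $j(p)\le b\,e^\top p$. Hence, $j$ vanishes where $e^\top p\le0$, and
\[
\omega(p',s):=j(p'+se)/s\in[0,b],\qquad p'\perp e,\ s>0.
\]
The function $\omega$ is non-decreasing in $s$. Indeed, if $\omega(p',s)>0$ and $s'>s$, then $j(p'+s'e)\ge s\,\omega(p',s)+(s'-s)b\ge s'\omega(p',s)$.

\medskip

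Let $g'$ be standard Gaussian in $e^\perp$, and let $R_r$ be independent of $g'$ with a density proportional to $s^re^{-s^2/2}$ on $(0,\infty)$. Then, $I_r=\EE[\omega(g',R_r)^r]$, and $R_{m+1}$ dominates $R_m$ stochastically. From $\omega^m\le b^{1/m}(\omega^{m+1})^{(m-1)/m}$, Jensen's inequality and the monotonicity of $\omega$, we conclude that
\[
I_m\le b^{1/m}\,\EE\big[\omega(g',R_m)^{m+1}\big]^{(m-1)/m}\le b^{1/m}\,I_{m+1}^{(m-1)/m},
\]
as claimed. \ep

\medskip

We can now prove the lower bound.

\medskip

\noindent\textbf{Proof of Theorem \ref{thm: main}.} Let $\varrho(t):=\frac{\gamma_m}{\gamma_{m+1}}\EE[\psi(t,g)]$, with $g$ standard Gaussian in $\rr^n$. Since $h$ is non-decreasing in $t$ and $\EE[h(0,g)]\ge0$, we have
\begin{equation}\label{budget}
\int_0^T\varrho(t)\,\dd t\le\frac{\gamma_m}{\gamma_{m+1}}\,\EE[h(T,g)-h(0,g)]\le\rho(K).
\end{equation}
In view of \eqref{speed}, $0<\varrho(t)<\infty$ for almost every $t$. Fix a regular $t$ with this property, and let $b(x)$, $I_r(x)$ be the quantities of Lemma \ref{lem: gauss} for $j_x$ on the linear span of $N(x)$. By \eqref{j bound} and the continuity of $j_x$,
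\[
b(x)\le\frac2m(1+\eta)V(x)\qquad\text{for $\HH^m$-a.e. }x\in\Sigma_t.
\]
We apply \eqref{disint} to the Gaussian density, and to its product with $\psi(t,\cdot)$. In view of \eqref{gamma} and \eqref{j bound}, this gives
\[
\int_{\Sigma_t}I_m\,\dd\HH^m=\sigma_m\qquad\text{and}\qquad\int_{\Sigma_t}I_{m+1}\,\dd\HH^m\le\frac2m\,\sigma_m\,\varrho(t).
\]
Lemma \ref{lem: gauss} and H\"older's inequality now yield
\[
\sigma_m^m\le\frac2m(1+\eta)\int_{\Sigma_t}V\,\dd\HH^m\cdot\Big(\frac2m\,\sigma_m\,\varrho(t)\Big)^{m-1}.
\]
Rearranging, integrating in $t$, and using Lemma \ref{lem: volume}, Jensen's inequality and \eqref{budget}, we find
\[
\frac{(1+\eta)^{m+2}}{(1-\eta)^m}\,\HH^{m+1}(K)\ge\sigma_m\Big(\frac m2\Big)^m\int_0^T\varrho(t)^{1-m}\,\dd t\ge\sigma_m\Big(\frac m2\Big)^m\frac{T^m}{\rho(K)^{m-1}}.
\]
It remains to let $\eta\downarrow0$. \ep

\medskip

\noindent\textbf{Proof of Corollary \ref{cor: arb}.} We pass to a martingale measure, as in \cite{LR21}. Suppose that there is no relative arbitrage over $[0,T]$. If $\vartheta$ is $\mu$-integrable and $G:=\int_0^\cdot\vartheta^\top\dd\mu\ge-c$, then $\theta:=\vartheta+(c+G-\vartheta^\top\mu)(1,\ldots,1)$ is self-financing with $V^\theta=c+G\ge0$. Thus, $\mu$ admits no arbitrage with admissible integrands on $[0,T]$. For a continuous semimartingale, this implies the existence of an absolutely continuous local martingale measure (see \cite{DS95}). Under the latter, $\mu$ is a bounded martingale on $[0,T]$ that stays in $K$ and obeys the same eigenvalue bounds. We identify the affine hull of the simplex isometrically with $\rr^{d-1}$ and continue $\mu$ after $T$ as a Brownian motion, to see that $v(\mu(0))\ge T$. Finally, the numerator in \eqref{rho} is at most the expected maximum of $d$ independent standard Gaussian variables, hence at most $\sqrt{2\log d}$, and the denominator is at least $\sqrt m$. So, \eqref{main ineq} contradicts \eqref{horizon}. \ep

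\section{Optimality of the lower bound} \label{sec4}

In this section, $m\ge2$, $L>1$, and $q\in(1,m)$ is given by \eqref{q}. We work in $\rr^{m+1}$ and deduce Theorem \ref{thm: sharp} from the next proposition. The choice $\kappa\equiv1$ in it corresponds to the ball.

\begin{prop}\label{prop: example}
Let $R>0$, $\varepsilon>0$, and let $\kappa\!:[0,R]\to[1,\infty)$ be bounded and piecewise continuous. Then, there is a compact $K\subset\overline{B_R(0)}\subset\rr^{m+1}$ with
\[
\HH^{m+1}(K)\le\sigma_m\int_0^R\frac{r^m}{\kappa(r)^q}\,\dd r+\varepsilon\qquad\text{and}\qquad v(0)\ge\frac2m\int_0^R\frac{r}{\kappa(r)}\,\dd r-\varepsilon.
\]
\end{prop}

The proof rests on two lemmas. The first perturbs the sphere so that it is saddle-shaped outside of a small set. The second shows that saddle-shaped parts can be moved outward at no cost in volume. For $L'\in(1,L)$ and a symmetric $B$ on an $m$-dimensional space, we let
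\[
\mathcal M_{L'}(B):=\min\{\tr(bB):\,I\preceq b\preceq L'I\},
\]
which is a continuous function of the eigenvalues of $B$. From now on, $\II_x$ is the scalar second fundamental form of the boundary of a smooth domain, normalized so that $\II_x=I$ for the unit ball.

\begin{lemma}\label{lem: surface}
Let $\kappa\ge1$ and $\varepsilon\in(0,\frac12)$. There are $L'\in(1,L)$, $\lambda>0$, a closed cone $\mathcal C$ with $\HH^m(\mathcal C\cap S^m)\le(\kappa^{-q}+\varepsilon)\sigma_m$, and a positively $1$-homogeneous function $f$, smooth away from $0$ with $|\nabla f(x)-x/|x||\le\varepsilon$, such that $D:=\{f\le1\}$ satisfies
\[
\mathcal M_{L'}(\II_x)\le(m\kappa+\varepsilon)\,\mathbf 1_{\mathcal C}(x)-\lambda,\qquad x\in\partial D.
\]
\end{lemma}

\noindent\textbf{Proof.} For $\kappa=1$, take $f(x)=|x|$ and $\mathcal C=\rr^{m+1}$. Let $\kappa>1$. Since $q=m/(1+\frac{m-1}L)$, we can pick $\beta>\frac{m-1}L$ such that $s:=\kappa^{-1/(1+\beta)}$ satisfies $s^m<\kappa^{-q}+\varepsilon$, and then $L'\in(1,L)$ with $\lambda_0:=L'\beta-(m-1)>0$. Let $W$ be the radial $C^{1,1}$ function on $\rr^m$ that equals $|y|^2/2$ for $|y|\ge1$ and has the radial derivative
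\[
\kappa|y|\quad\text{for }|y|\le s,\qquad\qquad|y|^{-\beta}\quad\text{for }s\le|y|\le1.
\]
On $\{s<|y|<1\}$, the eigenvalues of $\nabla^2W$ are $-\beta|y|^{-\beta-1}$ and, with multiplicity $m-1$, $|y|^{-\beta-1}\in(1,\kappa)$. Hence, $\mathcal M_{L'}(\nabla^2W)\le-\lambda_0$ there, and $\nabla^2W\preceq\kappa I$ almost everywhere. We mollify $W-|y|^2/2$ and apply a rescaling $\chi\mapsto c^{-2}\chi(c\,\cdot)$ with $c>1$ close to $1$. This produces a $\chi\in C_c^\infty(B_1(0))$ and an open annulus $U\subset B_1(0)$ with
\[
I+\nabla^2\chi\preceq\kappa I,\qquad \mathcal M_{L'}(I+\nabla^2\chi)\le-\frac{\lambda_0}2\ \text{ on }U,\qquad\frac{\HH^m(B_1(0)\backslash U)}{\HH^m(B_1(0))}<\kappa^{-q}+\varepsilon.
\]

For $\delta>0$, Vitali's Covering Theorem gives finitely many disjoint closed geodesic balls in $S^m$, with centers $\theta_i$ and radii $\delta_i\le\delta$, that cover $S^m$ up to a set of measure at most $\delta$. Define $\zeta(\exp_{\theta_i}(\delta_iy)):=\delta_i^2\chi(y)$ for $|y|\le1$, and $\zeta:=0$ outside of these balls. Let $f(x):=|x|(1+\zeta(x/|x|))$, and let $\mathcal C$ be the cone over $S^m\backslash\bigcup_i\exp_{\theta_i}(\delta_iU)$.

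\medskip

As $\delta\downarrow0$, $\zeta$ and its gradient tend to $0$ uniformly, while its spherical Hessian $\nabla_S^2\zeta$ at $\exp_{\theta_i}(\delta_iy)$ equals $\nabla^2\chi(y)+o(1)$ in a suitable orthonormal frame, uniformly in $i$ and $y$. For $\theta\in S^m$, the matrix $\nabla^2f(\theta)$ annihilates $\theta$ and equals $(1+\zeta)I+\nabla^2_S\zeta$ on $\theta^\perp$. So, the principal curvatures of $\partial D$ on the ray through $\exp_{\theta_i}(\delta_iy)$ are within $o(1)$ of the eigenvalues of $I+\nabla^2\chi(y)$, and they equal $1$ on all other rays. All claims follow for small $\delta$, with $\lambda:=\min(\lambda_0,\varepsilon)/4$. \ep

\medskip

We call a continuous martingale in $\rr^{m+1}$, run up to a stopping time, \textit{admissible} if its covariation has a density of rank $m$ whose nonzero eigenvalues lie in $[1,L]$. This implies \eqref{constraint}. A \textit{grid} is a set $G=\{y:\,y_i\in\delta\mathbb Z\text{ for some }i\}$ with $\delta>0$, and its \textit{mesh} is the diameter of the cubes forming its complement. We write $E^r$ for the closed $r$-neighborhood of a set $E$.

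\begin{lemma}\label{lem: step}
Let $D$ be the closure of a bounded smooth domain, let $E\subset\partial D$ be compact, and let $L'\in(1,L)$, $\lambda>0$, $c'>c>0$. Suppose that
\[
\mathcal M_{L'}(\II_x)\le2c\,\mathbf 1_E(x)-\lambda,\qquad x\in\partial D.
\]
If $r>0$ is small enough, and $t_1>0$ is small enough depending on $r$, then there is a compact Lebesgue null set $\mathcal N$ with the following property. For every grid $G$ of small enough mesh and every starting point in $G\cap D$, there are an admissible martingale $X$ and a finite stopping time $\theta\ge t_1$ such that, almost surely,
\[
X(\theta)\in G\qquad\text{and}\qquad X(t)\in(G\cup\mathcal N\cup E^r)\cap D^{c't_1},\quad t\le\theta.
\]
\end{lemma}

\noindent\textbf{Proof.} We cover $\partial D$ by finitely many pieces of quadrics, each of which carries an admissible martingale. Only the pieces centered in $E$ will move.

\medskip

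For $x\in\partial D$, let $\nu_x$ be the outer unit normal, and write points as $y=x+z+\ell\nu_x$ with $z\perp\nu_x$. If $r$ is small, then within $\overline{B_r(x)}$ the interior of $D$ is $\{\ell+\phi_x(z)<0\}$. Here, $x+z-\phi_x(z)\nu_x\in\partial D$ for $|z|\le r$, and $\phi_x(z)=\frac12z^\top\II_xz+O(|z|^3)$ uniformly in $x$. Let $b_x$ attain the minimum in $\mathcal M_{L'}(\II_x)$, let $c_x:=c\,\mathbf 1_E(x)$, and define $B_x:=\II_x+\mu_xI$ on $\nu_x^\perp$ by the requirement
\begin{equation}\label{balance}
\tr(b_xB_x)=2c_x.
\end{equation}
The numbers $\mu_x$ are bounded and satisfy $\mu_x\ge\mu_0:=\lambda/(mL')$. Thus, for small $r$, all $x\in\partial D$ and all $|z|\le r$,
\begin{equation}\label{r small}
\phi_x(z)\le\frac12z^\top B_xz-\frac{\mu_0}4|z|^2\qquad\text{and}\qquad L'(1+|B_xz|^2)\le L.
\end{equation}
Put $\alpha:=(c'-c)t_1/2$ and
\[
\Psi_x(t,y):=\ell+\frac12z^\top B_xz-c_xt-\alpha.
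\]
If $t\in[0,t_1]$, $y\in\overline{B_r(x)}$ and $\Psi_x(t,y)\le0$, then $\ell+\phi_x(z)\le ct_1+\alpha-\frac{\mu_0}4|z|^2$. For $t_1$ small enough, we therefore have $\alpha<r/4$ and, for all such $(t,y)$,
\begin{equation}\label{rim}
y\in D^{ct_1+\alpha},\qquad\text{and $y$ is in the interior of $D$ if }|y-x|\ge r/2.
\end{equation}

The open set $\{y\in B_r(x):\,\Psi_x(0,y)<0\}$ contains $x$. We choose a finite $\mathcal X\subset\partial D$ such that these sets, for $x\in\mathcal X$, cover $\partial D$, and let
\begin{align*}
\mathcal N&:=\bigcup_{x\in\mathcal X\backslash E}\big\{y\in\overline{B_r(x)}:\,\Psi_x(0,y)=0\big\},\\
O&:=\big([0,t_1]\times D\big)\cup\bigcup_{x\in\mathcal X}\big\{(t,y)\in[0,t_1]\times B_r(x):\,\Psi_x(t,y)<0\big\}.
\end{align*}
The set $O$ is relatively open in $[0,t_1]\times\rr^{m+1}$. At any point $(t,y)$ of its relative boundary, $y\notin D$, and so by \eqref{rim} there is an $x\in\mathcal X$ with $|y-x|<r/2$ and $\Psi_x(t,y)=0$. Given a grid $G$ of mesh at most $\alpha$, we build $X$ from one $m$-dimensional Brownian motion by alternating between two phases. Choices among finitely many options are made in a fixed order.

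\medskip

\noindent\textbf{Phase 1: on the grid.} This phase starts at a time $t<t_1$ with $X(t)\in G\cap D$. We run a standard Brownian motion in a hyperplane of $G$ through $X(t)$, until time $t_1$ or until the graph of $X$ leaves $O$. If time $t_1$ is reached, we stop. Otherwise, we go to Phase 2.

\medskip

\noindent\textbf{Phase 2: on a quadric.} This phase starts at a time $t<t_1$ with $|X(t)-x|<r/2$ and $\Psi_x(t,X(t))=0$ for some $x\in\mathcal X$. We let the $z$-coordinate of $X$ evolve as a Brownian motion $Z$ in $\nu_x^\perp$ with covariance $b_x$, and set
\[
X(s):=x+Z(s)+\Big(c_xs+\alpha-\frac12Z(s)^\top B_xZ(s)\Big)\nu_x,\qquad s\ge t.
\]
Then, $\Psi_x(s,X(s))=0$. By It\^o's formula and \eqref{balance}, $\dd X=J\,\dd Z$, where $Jz:=z-(z^\top B_xZ)\,\nu_x$. As $I\preceq J^\top J\preceq(1+|B_xZ|^2)I$, the martingale $X$ is admissible while in $\overline{B_r(x)}$, by \eqref{r small}. Let $\theta_1$ be the first time $s\ge t$ with $|X(s)-x|=3r/4$ or $s=t_1$. The phase ends at the first time $\theta_2\ge\theta_1$ with $X(\theta_2)\in G$, which is finite because $Z$ is unbounded.

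\medskip

On $[\theta_1,\theta_2]$, the process moves by at most $\alpha<r/4$. Hence, it stays in $\overline{B_r(x)}$ throughout the phase, and so in $E^r$ if $x\in E$ and in $\mathcal N$ if $x\notin E$. By \eqref{rim}, it also stays in $D^{ct_1+2\alpha}=D^{c't_1}$. If $\theta_2\ge t_1$, we stop. Otherwise, $|X(\theta_2)-x|>r/2$, so that $X(\theta_2)\in G\cap D$ by \eqref{rim}, and we return to Phase 1.

\medskip

On the event that we never stop, the switching times increase to a limit not exceeding $t_1$, and $X$ converges at this limit because its covariation has a bounded density. However, $X$ moves by at least $r/4$ in each occurrence of Phase 2 on this event. So, the event has probability zero, and we let $\theta$ be the time at which we stop. \ep

\medskip

\noindent\textbf{Proof of Proposition \ref{prop: example}.} We first consider $0<r_0<r_1$ and a constant $\kappa$. Let $\varepsilon'>0$ be small, and take $f$, $D$, $\mathcal C$ from Lemma \ref{lem: surface} with $\varepsilon'$ in place of $\varepsilon$. Then, $f$ is $(1+\varepsilon')$-Lipschitz and $|f(x)-|x||\le\varepsilon'|x|$. We apply Lemma \ref{lem: step} with $E:=\mathcal C\cap\partial D$, $c:=(m\kappa+\varepsilon')/2$ and $c':=c+\varepsilon'$. In doing so, we take $r\le\varepsilon'$ so small that the cone $\mathcal C'$ over $E^r$ satisfies $\HH^m(\mathcal C'\cap S^m)\le(\kappa^{-q}+2\varepsilon')\sigma_m$.

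\medskip

With $\Lambda:=1+(1+\varepsilon')c't_1$, we have $D^{c't_1}\subset\Lambda D$. Let $s_i:=\Lambda^i(1+\varepsilon')r_0$, and let $i^*$ be the largest $i$ with $s_i\le(1-\varepsilon')r_1$. Then, $\overline{B_{r_0}(0)}\subset s_0D$ and $s_{i^*}D\subset\overline{B_{r_1}(0)}$. By Brownian scaling, for every fine enough grid $G$, Lemma \ref{lem: step} leads from $G\cap s_iD$ to $G\cap s_{i+1}D$ in a time of at least $s_i^2t_1$. Concatenating these steps for $i<i^*$, we obtain an admissible martingale that travels from any point of $G\cap\overline{B_{r_0}(0)}$ to $G\cap\overline{B_{r_1}(0)}$ within the compact set
\[
\Big(G\cup\bigcup_{i<i^*}s_i(\mathcal N\cup E^r)\Big)\cap\overline{B_{r_1}(0)}.
\]
The sets $s_iE^r$ lie in $\mathcal C'\backslash B_{(1-2\varepsilon')r_0}(0)$. Hence, the measure of this compact set is at most $(\kappa^{-q}+2\varepsilon')\sigma_m\int_{(1-2\varepsilon')r_0}^{r_1}s^m\,\dd s$, and the travel time is at least
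\[
\sum_{i<i^*}s_i^2t_1=\frac{t_1}{\Lambda^2-1}\,(s_{i^*}^2-s_0^2).
\]
By taking first $\varepsilon'$ and then $t_1$ small, we bring these two bounds arbitrarily close to $\sigma_m\int_{r_0}^{r_1}s^m\kappa^{-q}\,\dd s$ and $(r_1^2-r_0^2)/(m\kappa)$, respectively.

\medskip

For a general $\kappa$, we choose $0<r_0<r_1<\cdots<r_\ell=R$ and a constant value of $\kappa$ on each $[r_{i-1},r_i]$ such that the resulting integrals over $[r_0,R]$ are within $\varepsilon/2$ of those in the proposition. We apply the above to each of these shells. There are finitely many steps in total, so a single grid $G$ serves all of them. Starting from $0\in G$, we concatenate the martingales and continue with a standard Brownian motion in $\rr^n$ after the last step. The resulting law belongs to $\mathcal P_0$, and the union $K$ of the $\ell$ compact sets has the required properties. \ep

\medskip

It remains to choose the function $\kappa$.

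\medskip

\noindent\textbf{Proof of Theorem \ref{thm: sharp}.} (a) Let $R>1$ and $\kappa(r):=\max(1,r)$. As $L\uparrow\infty$, we have $q\uparrow m$, and $\int_0^Rr^m\kappa^{-q}\,\dd r\to R-1+\frac1{m+1}$. Moreover, $\int_0^Rr\kappa^{-1}\,\dd r=R-\frac12$. For large $L$, Proposition \ref{prop: example} therefore gives a $K$ with $\HH^{m+1}(K)\le\sigma_mR$, $\rho(K)\le R$ and $mv(0)/2\ge R-1$. It suffices to take $R$ with $R^m\le(1+\varepsilon)(R-1)^m$.

\medskip

(b) The condition $L\ge m+1$ is equivalent to $2q\ge m+1$. With $R>1$ and $\kappa(r):=\max(1,r^2)$, we obtain a $K$ with
\[
\HH^{m+1}(K)\le\sigma_m(1+\log R)\qquad\text{and}\qquad v(0)\ge\frac2m\log R.
\]
After a dilation by the factor $(\frac2m\log R)^{-1/2}$, Brownian scaling gives $v(0)\ge1$, while the measure is $O((\log R)^{(1-m)/2})$. The latter tends to $0$ as $R\uparrow\infty$, because $m\ge2$.

\medskip

(c) Let $R:=2$, $\kappa:=1$ on $[0,1]$, and $\kappa:=\kappa_0$ on $(1,2]$. As $\kappa_0\uparrow\infty$, we obtain sets with $v(0)\ge(1+2/\kappa_0)/m$ whose measure exceeds that of the unit ball by at most $O(\kappa_0^{-q})$. The value function of a ball with the same measure is at most $(1+O(\kappa_0^{-q}))/m$. Since $q>1$, this is smaller than $v(0)$ for large $\kappa_0$.

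\medskip

(d) Take $R:=1$ and a constant $\kappa$ slightly larger than $\delta^{-1/q}$. \ep

\end{document}
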